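# The Exact Worst-Case Conservatism of the Spectral Stability Condition for Power Grids with Stochastic Inertia

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random variations of inertia can destabilize a power grid in the mean-square sense. For the linearized Itô swing equation with uniform inertia, damping and noise variance, Guo and Summers gave a stability threshold in terms of the largest Laplacian eigenvalue. That threshold is exact when all buses share one noise source, but it is only sufficient when the inertia noises are independent. We determine how far it can be improved in this model. Over all weighted grids with $N$ ungrounded buses and all damping levels, the supremum of the ratio of the true threshold to the spectral one is
$$\left(\tfrac14+o(1)\right)2^{\sqrt{\log_2N}}.$$
This grows faster than every power of $\log N$ and more slowly than every positive power of $N$. Replacing the largest eigenvalue by the largest weighted degree reduces the worst case only by an asymptotic factor $\sqrt2$. The extremal grids are lightly damped hierarchies of tuned, resonant subnetworks. When the size is unrestricted and the modal damping ratios are at least $\zeta\le1/2$, the worst-case ratio has order $1/\zeta$. This order is attained by radial grids with at most three lines per bus.

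## I. Introduction

As inverter-based generation displaces synchronous machines, the inertia of a grid becomes smaller and less predictable. The effect of additive power disturbances on linearized swing dynamics is well described by $\mathcal H_2$ analysis [2], [3]. Inertia fluctuations multiply the state, so they can make its covariance diverge while its mean remains stable.

Guo and Summers [1] analyzed this effect. For a homogeneous grid with inertia $M$, damping $\beta$, grounded Laplacian $L$ and inverse-inertia noise variance $\sigma^2$, their Corollary 1 gives the mean-square stability condition
$$\sigma^2<\frac{2\beta}{M\left(\beta^2+M\lambda_{\max}(L)\right)}.\tag{1}$$
It is stated as necessary and sufficient for noises that are independent across buses. However, the expansion of the generalized Lyapunov equation in [1, Appendix] uses the full Gramian block $\tilde Q_2$ where independent noises produce only its diagonal. The calculation is therefore the one for a single noise source common to all buses. For independent noises, (1) is sufficient but need not be necessary.

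General tools for such systems are available. Bamieh [4] and Filo and Bamieh [5] characterize mean-square stability by the spectral radius of a loop gain operator. Wilkinson [6] showed that independent multiplicative noises can be less harmful than correlated ones in discrete-time systems. Allegra et al. [7] found dimension-dependent noise margins for consensus on lattices. Peng and Liu [8] recently studied the conservatism of spectrum-based certificates for deterministic networks.

These works do not determine how much margin (1) can miss. The loop gain test is exact for each given grid, but it depends on all eigenvectors of $L$. One might expect the loss to be a constant factor, since it is at most two when all weighted degrees are equal. To our knowledge, neither a family with unbounded loss nor a sharp general bound has been given.

In this paper we answer the question for the homogeneous model of [1]. The contributions are the following.

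- We construct weighted grids whose true threshold exceeds (1) by a factor $(\frac14-o(1))2^{\sqrt{\log_2N}}$ when the damping is small enough. We prove that no grid does asymptotically better, at any damping and for any entrywise nonnegative noise correlation.
- We obtain the corresponding sharp law for the condition based on the largest weighted degree. The two laws give the exact asymptotic price of certifying stability from the spectrum alone or from the degrees alone.
- We show that a lower bound $\zeta\le1/2$ on the modal damping ratios limits the loss to order $1/\zeta$. Large radial grids attain this order without tuned resonances.

Section II sets up the model. Section III states the results, and Section IV evaluates them in concrete cases. Section V concludes. The main proofs are in the Appendix.

## II. Problem formulation

### A. System modelling

A *grid* is a connected graph on buses $0,1,\dots,N$ with positive line susceptances. Bus $0$ is grounded. The grounded Laplacian $L\in\mathbf R^{N\times N}$ is positive definite. It has eigenvalues $\lambda_k$, real orthonormal eigenvectors $u_k$, and diagonal entries $d_i$, which are the weighted degrees. Applying $(x_i-x_j)^2\le2x_i^2+2x_j^2$ to each line gives
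$$L\preceq2\,\mathrm{diag}\{d_i\},\qquad\text{hence}\qquad d_{\max}\le\lambda_{\max}\le2d_{\max}.\tag{2}$$

Let $B_{ik}=u_k(i)^2$, and let $b_k$ be the $k$th column of the doubly stochastic matrix $B$. Logarithms are to base two, $\rho$ is the spectral radius, and $\circ$ is the entrywise product.

### B. Frequency dynamics with correlated inertia noise

We use the model of [1], read in the Itô sense as in its generalized Lyapunov equation:
$$d\theta=\omega\,dt,\qquad d\omega=-\big(M^{-1}I\,dt+\sigma\,\mathrm{diag}\{dW_i\}\big)(L\theta+\beta\omega)+\eta\,dV.\tag{3}$$
Here $M,\beta,\eta>0$, and $V$ is a standard Wiener process independent of $W$. The Wiener process $W$ has covariance $Rt$, where $R$ is a correlation matrix. Independent noise corresponds to $R=I$ and common noise to $R=\mathbf 1\mathbf 1^\intercal$.

The substitution $(L,\beta,\sigma)\mapsto(L/M,\beta/M,M\sigma)$ reduces (3) to $M=1$ and preserves ratios of thresholds. We take $M=1$ from now on.

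Let $h_\lambda(t)$ be the inverse Laplace transform of $(\lambda+\beta s)/(s^2+\beta s+\lambda)$. Then $h_L=\sum_kh_{\lambda_k}u_ku_k^\intercal$ is the nominal impulse response from power injections to $L\theta+\beta\omega$. The nominal system is Hurwitz. By [5, Theorem 2], system (3) has bounded second moments if and only if $\sigma^2<\sigma_R^2$, where
$$\sigma_R^2=\frac1{\rho(\mathcal L_R)},\qquad\mathcal L_R(U)=R\circ\int_0^\infty h_L(t)\,U\,h_L(t)\,dt,\tag{4}$$
and $\mathcal L_R$ acts on symmetric matrices.

## III. Conservatism metric

### A. System reduction

Define the symmetric nonnegative matrix $G$ and two reference thresholds by
$$G_{ij}=\int_0^\infty(h_L(t))_{ij}^2\,dt,\qquad\sigma_{\rm sp}^2=\frac{2\beta}{\beta^2+\lambda_{\max}},\qquad\sigma_{\rm deg}^2=\frac{2\beta}{\beta^2+d_{\max}}.$$
Thus $\sigma_{\rm sp}^2$ is the threshold in (1). The next lemma is a routine specialization of (4).

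**Lemma 1: [Loop gain matrix].**

1. For every $R$ we have $\sigma_R^2\ge\sigma_{\rm sp}^2$, with equality for common noise.
2. We have $\sigma_I^2=1/\rho(G)$. If $R$ is entrywise nonnegative, then $\sigma_R^2\le\sigma_I^2$.
3. Row $i$ of $G$ sums to $(\beta^2+d_i)/(2\beta)$. Hence $\sigma_I^2\ge\sigma_{\rm deg}^2$, with equality if all $d_i$ are equal.
4. We have $2\beta G\succeq\sum_k(\lambda_k+\beta^2)b_kb_k^\intercal$. If $L$ has simple spectrum, then $2\beta G\to\sum_k\lambda_kb_kb_k^\intercal$ as $\beta\to0$.

*Proof.* See the Appendix. ∎

The limit in part 4 is an eigenvalue-weighted version of Godsil's average mixing matrix [9].

### B. Worst-case conservatism of the stability conditions

**Definition 1: [Conservatism].** For a grid and a damping coefficient, set
$$\gamma=\frac{\sigma_I^2}{\sigma_{\rm sp}^2}=\frac{\beta^2+\lambda_{\max}}{2\beta\rho(G)},\qquad\gamma_{\rm deg}=\frac{\sigma_I^2}{\sigma_{\rm deg}^2}=\frac{\beta^2+d_{\max}}{2\beta\rho(G)}.$$
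Let $\Gamma(N)$ and $\Gamma_{\rm deg}(N)$ be their suprema over all $\beta>0$ and all grids with $N$ ungrounded buses.

We have $1\le\gamma_{\rm deg}\le\gamma$. By Lemma 1, $\gamma$ is also the largest factor by which (1) can be improved under any entrywise nonnegative correlation.

**Theorem 1: [Sharp dependence on network size].** For the homogeneous system (3) and every $N\ge6$,
$$\tfrac14\,2^{\sqrt{\log(N/5)}}\le\Gamma(N)\le2^{\sqrt{\log N}}.$$
The upper bound holds for all $N\ge1$. As $N\to\infty$,
$$\Gamma(N)=\left(\tfrac14+o(1)\right)2^{\sqrt{\log N}},\qquad\Gamma_{\rm deg}(N)=\left(\tfrac1{4\sqrt2}+o(1)\right)2^{\sqrt{\log N}}.$$

*Proof.* See the Appendix. ∎

**Remark 1: [Mechanism].** Inertia noise injects energy at the buses that are already oscillating. In our construction, a subnetwork of degree $t$ resonates with the fastest modes of a subnetwork of degree $t/2$ that is about $t^2$ times larger. Injected energy spreads over the larger subnetwork, where it is amplified less, and the process repeats. A cascade of $J$ levels gains a factor of order $2^J$ using about $2^{J^2}$ buses.

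**Remark 2: [Criteria with limited information].** A star centered at the grounded bus has a diagonal $L$, so $\sigma_I^2=\sigma_{\rm sp}^2=\sigma_{\rm deg}^2$. Such stars realize every spectrum and every list of weighted degrees. For a given $\beta$, no sufficient condition based only on the spectrum of $L$ can therefore improve on $\sigma_{\rm sp}^2$. Likewise, none based only on $d_1,\dots,d_N$ can improve on $\sigma_{\rm deg}^2$. Theorem 1 gives the worst-case loss of the best criterion in each class.

The additional margin also shows up in performance. Let $P(\sigma)=\lim_{t\to\infty}\mathbb E\|\omega(t)\|^2$ be the squared $\mathcal H_2$ norm for the frequency output of [1].

**Corollary 1: [Performance beyond the spectral threshold].** For independent noise and $\sigma^2<\sigma_I^2$,
$$P(0)\le P(\sigma)\le\frac{P(0)}{1-\sigma^2/\sigma_I^2}.$$
Hence, for every positive sequence $\alpha_N=o(2^{\sqrt{\log N}})$, there are $N$-bus grids and damping coefficients such that $P(\sigma)=(1+o(1))P(0)$ at $\sigma^2=\alpha_N\sigma_{\rm sp}^2$.

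*Proof.* The stationary noise intensity at bus $i$ is $q_i=\eta^2+\sigma^2\mathbb E(L\theta+\beta\omega)_i^2$. The Itô isometry gives $q=\eta^2\mathbf 1+\sigma^2Gq$. Itô's formula for $\|\omega\|^2+\theta^\intercal L\theta$ then gives
$$2\beta P(\sigma)=\mathbf 1^\intercal q=\eta^2\,\mathbf 1^\intercal(I-\sigma^2G)^{-1}\mathbf 1.$$
The bounds follow from $0\preceq G\preceq\sigma_I^{-2}I$, and the last statement follows from Theorem 1. ∎

The lower bounds in Theorem 1 use tuned susceptances on a complete graph and very light damping. The next theorem describes what happens at a prescribed damping level. Put $Q=\sqrt{\lambda_{\max}}/\beta$, so that $1/(2Q)$ is the smallest modal damping ratio [3].

**Theorem 2: [Sharp order in the damping ratio].** For the homogeneous system (3), every grid satisfies $\gamma\le1+4Q$. Conversely, there is an absolute constant $c>0$ with the following property. For every $Q_0\ge1$ there are a radial grid with at most three lines per bus and a damping coefficient such that
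$$Q\le Q_0\qquad\text{and}\qquad\gamma\ge\gamma_{\rm deg}\ge cQ_0.$$

*Proof.* See the Appendix. ∎

## IV. Numerical results

The values in this section are evaluations of closed-form expressions. The proof of Theorem 1 gives the finite-size bound
$$\Gamma(N)\le\min_{p=0,1,2,\dots}\big(N\,2^{p(p+1)}\big)^{1/(2p+1)}.\tag{5}$$
Its values, rounded up, hold for every topology and damping level.

| $N$ | $2$ | $10$ | $10^2$ | $10^4$ | $10^6$ |
|---|---|---|---|---|---|
| upper bound on $\Gamma(N)$ | 2 | 3.5 | 5.8 | 12.3 | 21.7 |

Now consider two buses joined by a line of susceptance $1$, each tied to the grounded bus with susceptance $\epsilon$. Lemma 1 gives
$$\sigma_I^2=\frac{2\beta}{\beta^2+1+\epsilon},\qquad\sigma_{\rm sp}^2=\frac{2\beta}{\beta^2+2+\epsilon}.$$
So (1) already fails to be necessary on this grid. Letting $\beta,\epsilon\to0$ shows that $\Gamma(2)=2$.

**Remark 3: [Negative correlation].** The sign restriction on $R$ cannot be dropped. Take $R_{12}=-1$ in the two-bus grid. Then $R\circ U=SUS$ with $S=\mathrm{diag}\{1,-1\}$, which exchanges the two eigenvectors. With $K$ as in (6) below, the eigenvalues of $\mathcal L_R$ are $\pm\sqrt{K(\lambda_1,\lambda_1)K(\lambda_2,\lambda_2)}$ and $K(\lambda_1,\lambda_2)$. By the Cauchy–Schwarz inequality the first pair dominates, so
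$$\frac{\sigma_R^2}{\sigma_{\rm sp}^2}=\sqrt{\frac{\beta^2+2+\epsilon}{\beta^2+\epsilon}}.$$
This ratio is unbounded although $N=2$.

## V. Conclusion and outlooks

For homogeneous grids with independent Itô inertia noise, we found the worst-case conservatism of the spectral and degree conditions as functions of network size, including the leading constants. We also found its order as a function of the damping ratio.

Three questions remain open: 1) the sharp size dependence for radial or planar grids; 2) the joint dependence on $N$ and $Q$, since our examples optimize one parameter with the other unrestricted; and 3) the corresponding laws for heterogeneous machines and colored noise.

## Appendix

### A. Proof of Lemma 1

We first compute $K(\lambda,\mu)=\int_0^\infty h_\lambda h_\mu\,dt$ for $\lambda,\mu>0$. Drive two scalar oscillators with stiffnesses $\lambda,\mu$ and damping $\beta$ by the same unit white noise. In steady state put $X=\mathbb E\theta_\lambda\theta_\mu$, $Y=\mathbb E\omega_\lambda\theta_\mu$ and $Z=\mathbb E\omega_\lambda\omega_\mu$. Stationarity of the four cross moments gives
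$$\mathbb E\theta_\lambda\omega_\mu=-Y,\qquad Z=\lambda X+\beta Y=\mu X-\beta Y,\qquad2\beta Z+(\mu-\lambda)Y=1.$$
Since $K=\lambda\mu X+\beta(\mu-\lambda)Y+\beta^2Z$, we obtain
$$K(\lambda,\mu)=\beta\,\frac{\lambda^2+\mu^2+\beta^2(\lambda+\mu)}{(\lambda-\mu)^2+2\beta^2(\lambda+\mu)}>0,\qquad K(\lambda,\lambda)=\frac{\lambda+\beta^2}{2\beta}.\tag{6}$$

Give the symmetric matrices the Frobenius inner product. The map $\mathcal K(U)=\int h_LUh_L\,dt$ multiplies the $(k,l)$ entry of $U$ in the eigenbasis by $K(\lambda_k,\lambda_l)$. It is therefore self-adjoint and positive definite. By Cauchy–Schwarz, its norm is $K(\lambda_{\max},\lambda_{\max})=\sigma_{\rm sp}^{-2}$.

The map $\mathcal S_R(U)=R\circ U$ is a self-adjoint contraction, and
$$\rho(\mathcal L_R)=\|\mathcal K^{1/2}\mathcal S_R\mathcal K^{1/2}\|.$$
For common noise $\mathcal S_R$ is the identity. This proves part 1.

If $R$ is entrywise nonnegative, then $\mathcal S_R\succeq\mathcal S_I\succeq0$, so $\rho(\mathcal L_R)\ge\rho(\mathcal L_I)$. The map $\mathcal S_I$ is the orthogonal projection onto diagonal matrices, and the compression of $\mathcal K$ to these matrices is $G$. This proves part 2.

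Row $i$ of $G$ sums to $\mathcal K(I)_{ii}=(d_i+\beta^2)/(2\beta)$. The spectral radius of a nonnegative matrix lies between its extreme row sums, which proves part 3.

Finally,
$$x^\intercal Gx=\sum_{k,l}K(\lambda_k,\lambda_l)\big(u_k^\intercal\,\mathrm{diag}\{x_i\}\,u_l\big)^2.$$
Dropping the terms with $k\ne l$ gives the inequality in part 4. The limit follows because $2\beta K(\lambda,\mu)\to0$ for $\lambda\ne\mu$. ∎

### B. Proof of Theorem 1: upper bounds

Put $\tilde\lambda_k=\lambda_k+\beta^2$, $\tilde d_i=d_i+\beta^2$ and $\varrho=2\beta\rho(G)$. Then $\gamma=\tilde\lambda_{\max}/\varrho$ and $\gamma_{\rm deg}=\tilde d_{\max}/\varrho$. The spectral decomposition and (2) give
$$\sum_kB_{ik}\tilde\lambda_k=\tilde d_i,\qquad\sum_iB_{ik}\tilde d_i\ge\tfrac12\tilde\lambda_k.\tag{7}$$
Part 4 of Lemma 1 and Cauchy–Schwarz give, for all $x,y\in\mathbf R^N$,
$$\sum_{i,k}B_{ik}\,x_i\,\tilde\lambda_k^{1/2}y_k\le\sqrt\varrho\,\|x\|\,\|y\|.\tag{8}$$
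We use only (7), (8) and the fact that $B$ is doubly stochastic.

**Step 1: The finite-size bound.** Let $S_m=\sum_k\tilde\lambda_k^m$ and $T_m=\sum_i\tilde d_i^m$.

For an integer $p\ge1$, take $x_i=\tilde d_i^p$ and $y_k=\tilde\lambda_k^{p-1/2}$. By Jensen's inequality and (7), the left side of (8) is at least $T_{2p}$. For $p\ge0$, the same $x$ with $y_k=\tilde\lambda_k^{p+1/2}$ makes it at least $2^{-p}S_{2p+1}$. Therefore
$$T_{2p}\le\varrho\,S_{2p-1},\qquad S_{2p+1}\le4^p\varrho\,T_{2p}.$$
Starting from $T_0=N$, induction yields
$$\tilde\lambda_{\max}^{2p+1}\le S_{2p+1}\le N\,2^{p(p+1)}\varrho^{2p+1},$$
which is (5).

For $p=\lfloor\sqrt{\log N}\rfloor$ we have $(p+\frac12-\sqrt{\log N})^2\le\frac14$. This is equivalent to $\log N+p(p+1)\le(2p+1)\sqrt{\log N}$. Hence $\gamma\le2^{\sqrt{\log N}}$.

**Step 2: A test function.** Step 1 uses the two relations in (7) separately. To gain the factor four, we use both with one pair $x,y$.

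Fix a real $p>4$ and put $\delta=2^{1-p/4}<1$. Let $\Phi(s)=s(s+1)/2$ for $s\ge p$, and extend $\Phi$ to $s<p$ by its tangent line at $p$. For $t>0$ define
$$f(t)=2^{\Phi(\log t)},\qquad\kappa(t)=\Phi'(\log t)\ge p,\qquad\tau_t(t')=f(t)\big[1+\kappa(t)(t'/t-1)\big].$$
The function $\tau_t$ is affine and increasing, and $\tau_t(t)=f(t)$.

Write $\kappa=\kappa(t)$. Convexity of $\Phi$ gives $f(zt)\ge z^\kappa f(t)$ for all $z>0$. Bernoulli's inequality gives $1+\kappa(z-1)\le z^\kappa$. For $z\ge\sqrt2$ it also gives
$$1+\kappa(z-1)\le2\left[1+\tfrac\kappa2(z-1)\right]\le2z^{\kappa/2}\le\delta z^\kappa.$$
Thus $\tau_t(t')\le f(t')$ always, and $\tau_t(t')\le\delta f(t')$ whenever $t'\ge\sqrt2\,t$.

For any $d,\lambda>0$, either $\lambda\ge\sqrt2\,d$ or $d\ge\sqrt2\,(\lambda/2)$. Consequently
$$f(d)\,\tau_d(\lambda)+f(\lambda)\,\tau_{\lambda/2}(d)\le(1+\delta)f(d)f(\lambda).$$
Apply this at $(\tilde d_i,\tilde\lambda_k)$, multiply by $B_{ik}$ and sum. By (7),
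$$\sum_if(\tilde d_i)^2+\sum_kf(\tilde\lambda_k)f(\tilde\lambda_k/2)\le(1+\delta)\sum_{i,k}B_{ik}f(\tilde d_i)f(\tilde\lambda_k).\tag{9}$$

**Step 3: The sharp constants.** Multiplying all $\tilde\lambda_k$, all $\tilde d_i$ and $\varrho$ by one positive number preserves (7), (8), $\gamma$ and $\gamma_{\rm deg}$. We may therefore assume $\varrho=4(1-\delta)^2$. Set
$$x_i=f(\tilde d_i),\qquad y_k=\tilde\lambda_k^{-1/2}f(\tilde\lambda_k),\qquad Z=\|x\|^2+\|y\|^2.$$

The function $f(\lambda)^2/\lambda$ is increasing, and it equals $2^{(\log\lambda)^2}$ for $\log\lambda\ge p$. For $\log\lambda\ge p+1$ it also equals $f(\lambda)f(\lambda/2)$. Hence, for every $k$,
$$y_k^2\le f(\tilde\lambda_k)f(\tilde\lambda_k/2)+2^{(p+1)^2}.$$
Combining this with (9) and (8),
$$Z-N2^{(p+1)^2}\le2(1-\delta^2)\|x\|\|y\|\le(1-\delta^2)Z.$$
So $Z\le\delta^{-2}N2^{(p+1)^2}$. Putting $\Lambda=\sqrt{\log N+(p+2)^2}$, we get $\log Z\le\Lambda^2-\frac14$.

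If $s=\log\tilde\lambda_{\max}\ge p$, then $2^{s^2}\le Z$, so $s\le\Lambda$. If $s=\log\tilde d_{\max}\ge p$, then $2^{s(s+1)}\le Z$, so $s\le\Lambda-\frac12$. Both conclusions are immediate when $s<p$. Therefore
$$\gamma\le\frac{2^\Lambda}{4(1-\delta)^2},\qquad\gamma_{\rm deg}\le\frac{2^\Lambda}{4\sqrt2\,(1-\delta)^2}.$$
For $N\ge3$ take $p=4+2\log\log N$. Then $\delta=(\log N)^{-1/2}\to0$ and $\Lambda-\sqrt{\log N}\to0$. This proves both asymptotic upper bounds. ∎

### C. Proof of Theorem 1: lower bounds

We build a disconnected Laplacian with repeated eigenvalues and select an eigenbasis for it. We then realize this basis by a connected grid.

**Step 1: The levels.** Fix $v>0$ and let $J=\lceil v\rceil-1$. For $0\le j\le J+1$ put
$$s_j=v-J-1+j,\qquad t_j=2^{s_j},\qquad n_j=\lceil t_j\rceil.$$
Then $t_0\in(\frac12,1]$, $t_{j+1}=2t_j$ and $t_{J+1}=2^v$. Also $n_0=1$ and $n_j\ge2$ for $j\ge1$. Set
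$$c_J=1,\qquad c_{j-1}=2(n_j-1)^2c_j\quad(1\le j\le J).$$

For $0\le j\le J$, *level $j$* consists of $c_j$ disjoint complete bipartite graphs with $n_j$ buses on each side. Every line in level $j$ has susceptance $t_j/n_j$. Each copy has Laplacian eigenvalues $0$, $t_j$ and $2t_j$, with multiplicities $1$, $2n_j-2$ and $1$. The unit eigenvector for $2t_j$ has entries $\pm(2n_j)^{-1/2}$.

Since $c_{j-1}\le2^{2s_j+1}c_j$, telescoping gives $c_j\le c_J2^{v^2-(s_j+1)^2}$. Using $n_j\le2t_j$, the number of buses is
$$\sum_{j=0}^J2n_jc_j\le2c_J2^{v^2}\sum_{j=0}^J2^{-s_j(s_j+1)}\le5c_J2^{v^2}.\tag{10}$$
The last inequality holds because $s_j\in(j-1,j]$, so the sum is at most $2^{1/4}+1+2^{-2}+2^{-6}+2^{-12}+\cdots<\frac52$.

Add isolated buses until there are $N$ in total, and let $L_0$ be the resulting $N\times N$ Laplacian. Then $L_0\mathbf 1=0$ and $\lambda_{\max}(L_0)=2^v$.

**Step 2: The eigenbasis.** The nonzero eigenvalues of $L_0$ are $t_1,\dots,t_{J+1}$. The eigenspace $\mathcal E_j$ of $t_j$ is the orthogonal sum of two parts. One is supported on level $j-1$ and has dimension $c_{j-1}$. The other is supported on level $j$. Let $w_j$ be the fraction of $\dim\mathcal E_j$ contributed by the second part. Then $w_{J+1}=0$, and for $1\le j\le J$,
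$$w_j=\frac{(2n_j-2)c_j}{(2n_j-2)c_j+c_{j-1}}=\frac1{n_j}\le\frac1{t_j}.$$

Every real symmetric matrix has constant diagonal in some orthonormal basis. Indeed, choose a unit vector whose Rayleigh quotient is the mean eigenvalue, and recurse on its orthogonal complement.

Apply this fact to the coordinate projection onto level $j$, restricted to $\mathcal E_j$. We obtain an orthonormal basis of $\mathcal E_j$ in which every vector has squared norm $w_j$ on level $j$ and $1-w_j$ on level $j-1$. Complete these bases by an orthonormal basis of $\ker L_0$ that contains $u_1=\mathbf 1/\sqrt N$. Denote the resulting eigenpairs by $(\lambda_k^0,u_k)$, and put
$$F=\sum_k\lambda_k^0\,b_kb_k^\intercal.$$

**Step 3: The bound $\rho(F)\le4$.** Let $\phi_0=1$ and $\phi_j=t_j\phi_{j-1}$ for $1\le j\le J+1$. Let $\varphi\in\mathbf R^N$ equal $\phi_j$ on level $j$ and $1$ on the isolated buses. For $u_k\in\mathcal E_j$,
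$$\lambda_k^0\,b_k^\intercal\varphi=t_j\big[w_j\phi_j+(1-w_j)\phi_{j-1}\big]\le2\phi_j.$$

Let $i$ be a bus in level $j$. Only $\mathcal E_j$ (absent for $j=0$) and $\mathcal E_{j+1}$ contribute to row $i$ of $F$. The sum of $u_k(i)^2$ over the basis of $\mathcal E_j$ is at most $1$. The sum over the basis of $\mathcal E_{j+1}$ is a diagonal entry of the projection onto that space, and it equals $1/(2n_j)\le1/t_{j+1}$. Hence
$$(F\varphi)_i\le2\phi_j+\frac{2\phi_{j+1}}{t_{j+1}}=4\phi_j.$$
The rows of $F$ at isolated buses vanish. Since $F$ is entrywise nonnegative and $\varphi$ is positive, $\rho(F)\le4$.

**Step 4: Realization by a connected grid.** For $\epsilon>0$ let
$$\Delta=\sum_{k=1}^N\frac{k-1}N\,u_ku_k^\intercal,\qquad L_\epsilon=L_0+\epsilon\big[\Delta+(N+1)I-\mathbf 1\mathbf 1^\intercal\big].$$
We have $\|\Delta\|<1$ and $\Delta\mathbf 1=0$. So every off-diagonal entry of $L_\epsilon$ is negative, and every row sums to $\epsilon$. Thus $L_\epsilon$ is the grounded Laplacian of a complete graph with positive susceptances.

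Each $u_k$ is an eigenvector of $L_\epsilon$. The eigenvalue is $\epsilon$ for $k=1$ and $\lambda_k^0+\epsilon[N+1+(k-1)/N]$ for $k\ge2$. These eigenvalues are distinct for all small $\epsilon$. By part 4 of Lemma 1,
$$\lim_{\epsilon\to0}\lim_{\beta\to0}\gamma=\frac{2^v}{\rho(F)}\ge\frac{2^v}4.$$
By (10) we may take $v=\sqrt{\log(N/5)}$. This proves the finite-size lower bound. It also proves the asymptotic one, because $v-\sqrt{\log N}\to0$.

**Step 5: The degree condition.** Let $v\ge2$ and $m=\lceil v\rceil$. Add a level $J+1$ consisting of one complete graph on $m$ buses, with line susceptances $2^v/m$. Its weighted degrees are $(1-1/m)2^v$. Its only nonzero eigenvalue is $t_{J+1}$, with multiplicity $m-1$.

Start the recursion for $c_j$ from $c_J=(m-1)(n_{J+1}-1)\le v2^v$. Then $w_{J+1}=1/n_{J+1}\le1/t_{J+1}$, so the estimates in Step 3 remain valid. On the new level only $\mathcal E_{J+1}$ contributes, and $(F\varphi)_i\le2\phi_{J+1}$. Steps 3 and 4 therefore give
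$$\Gamma_{\rm deg}(N)\ge\tfrac14(1-1/m)\,2^v.$$
By (10), the construction needs at most $6v2^{v^2+v}$ buses. Setting this number equal to $N$ gives $v=\sqrt{\log N}-\frac12+o(1)$, which completes the proof. ∎

### D. Proof of Theorem 2

**Step 1: The upper bound.** Choose $i$ with $d_i=d_{\max}$ and put $a=\sqrt{\lambda_{\max}}$. Cauchy–Schwarz against $e^{-at}$, followed by (2), gives
$$\rho(G)\ge G_{ii}\ge2a\left(\sum_kB_{ik}\frac{\lambda_k+\beta a}{a^2+\beta a+\lambda_k}\right)^2\ge2a\left(\frac{a^2/2+\beta a}{2a^2+\beta a}\right)^2\ge\frac a8.$$
The row sums in Lemma 1 also give $\rho(G)\ge\beta/2$. Hence
$$\gamma=\frac\beta{2\rho(G)}+\frac{a^2}{2\beta\rho(G)}\le1+4Q.$$

**Step 2: The radial grids.** Let $T$ be the infinite tree in which every vertex has three neighbors. Fix a root, and write $|x|$ for the depth of $x$. Give each line between depths $r$ and $r+1$ the susceptance $\max\{1-r/n,0\}$.

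The grid consists of the vertices of depth at most $n$, with one leaf tied to bus $0$ by a line of susceptance $1/n$. Its grounded Laplacian $L_n$ has $d_{\max}=3$ and $\lambda_{\max}\le6$. Take $\beta=\sqrt6/Q_0<3$, so that $Q\le Q_0$.

Since $\gamma_{\rm deg}\ge3/(2\beta\rho(G))$, it suffices to bound $\rho(G)$ by an absolute constant when $n$ is large in terms of $\beta$. Steps 3 and 4 use classical formulas for regular trees (see [10]), which we verify here.

**Step 3: The uniform tree.** Let $A$ be the adjacency operator of $T$, and put $L^w=w(3I-A)$ for $0\le w\le1$. Define $h_{L^w}$ by the spectral theorem. We claim that, for an absolute constant $C$,
$$\|(h_{L^w})_{xy}\|_{L^2}^2\le C\,2^{-r},\qquad r=\mathrm{dist}(x,y).\tag{11}$$
For $w=0$ this follows from $h_0(t)=\beta e^{-\beta t}$.

Let $w>0$. At a frequency $\nu\ne0$, the transfer function is
$$H=I+\nu^2(L^w-z)^{-1},\qquad z=\nu^2-\mathbf j\beta\nu.$$
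Since $3-z/w$ is not real, the equation $2\xi+1/\xi=3-z/w$ has a root with $|\xi|<2^{-1/2}$. It satisfies $z\xi=-w(1-\xi)(1-2\xi)$. The function $y\mapsto\xi^{\mathrm{dist}(x,y)}$ is square summable, and applying $L^w-z$ to it shows that
$$(L^w-z)^{-1}_{xy}=\frac{\xi^{r+1}}{w(1-\xi^2)}=-\frac{1-2\xi}{1+\xi}\cdot\frac{\xi^r}z.$$

We have $|z|\ge\nu^2$, $|1-2\xi|/|1+\xi|\le9$ and $|\xi|\le5/\nu^2$. For $r\ge1$ it follows that
$$|H_{xy}|\le9\cdot2^{-(r-1)/2}\min\{1,5/\nu^2\}.$$
For $r=0$ we have $|H_{xx}|\le10$. Because the spectrum lies in $[0,6]$, we also have $|H_{xx}|\le(6+3|\nu|)/(\nu^2-6)$ for $|\nu|\ge4$. Plancherel's theorem now gives (11).

**Step 4: The kernel $2^{-\mathrm{dist}(x,y)}$ has norm at most 12.** Orient $T$ so that every vertex has one parent and two children. Choose a positive function $\varphi$ that is divided by $\sqrt2$ from parent to child.

A path of length $r$ from $x$ makes $i$ upward steps and then $r-i$ downward steps. For each $i$ there are at most $2^{r-i}$ endpoints $y$, each with $\varphi(y)/\varphi(x)=2^{i-r/2}$. The Schur test therefore bounds the norm on $\ell^2(T)$ by $\sum_{r\ge0}(r+1)2^{-r/2}<12$.

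**Step 5: Comparison with the tapered tree.** The map $\lambda\mapsto h_\lambda$ is continuous from $[0,6]$ to $L^2(0,\infty)$. For $\lambda>0$ this follows from (6). At $0$ it follows because $\|h_\lambda\|^2$ and $\langle h_\lambda,h_0\rangle=\beta(\lambda+\beta^2)/(\lambda+2\beta^2)$ both tend to $\|h_0\|^2=\beta/2$.

By Bernstein approximation, there is a polynomial $\psi_\lambda$ in $\lambda$, with coefficients in $L^2$, such that $\|h_\lambda-\psi_\lambda\|\le1$ on $[0,6]$. The polynomial and its degree $D$ depend on $\beta$ but not on $n$. For any self-adjoint $X$ on $\ell^2(T)$ with spectrum in $[0,6]$,
$$\sum_y\|(h_X-\psi_X)_{xy}\|^2=\int\|h_\lambda-\psi_\lambda\|^2\,d\mu_x(\lambda)\le1,\tag{12}$$
where $\mu_x$ is the spectral measure of $X$ at $x$.

Extend $L_n$ by zero to $\ell^2(T)$. For a bus $x$ put $w(x)=1-|x|/n$. Row $x$ of $\psi_{L_n}$ depends only on the entries of $L_n$ within distance $D$ of $x$. These differ from the entries of $L^{w(x)}$ by $O((D+1)/n)$, uniformly in $x$. So for large $n$ and every bus $x$,
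$$\sum_y\|(\psi_{L_n}-\psi_{L^{w(x)}})_{xy}\|^2\le1.$$
Put $e(x,y)=\|(h_{L_n}-h_{L^{w(x)}})_{xy}\|$. Two applications of (12) and the triangle inequality give $\sum_ye(x,y)^2\le9$. By (11) and the symmetry of $G$,
$$G_{xy}\le2C\,2^{-\mathrm{dist}(x,y)}+2\min\{e(x,y),e(y,x)\}^2.$$
The first matrix on the right has norm at most $24C$ by Step 4. The second is symmetric and nonnegative, with row sums at most $18$. Hence $\rho(G)\le24C+18$, as required. ∎

## References

[1] Y. Guo and T. H. Summers, "A performance and stability analysis of low-inertia power grids with stochastic system inertia," in *American Control Conference*, 2019. Extended version: arXiv:1903.00635.

[2] E. Tegling, B. Bamieh, and D. F. Gayme, "The price of synchrony: Evaluating the resistive losses in synchronizing power networks," *IEEE Transactions on Control of Network Systems*, vol. 2, no. 3, pp. 254–266, 2015.

[3] M. Pirani, J. W. Simpson-Porco, and B. Fidan, "System-theoretic performance metrics for low-inertia stability of power networks," in *IEEE Conference on Decision and Control*, pp. 5106–5111, 2017.

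[4] B. Bamieh, "Structured stochastic uncertainty," in *Allerton Conference on Communication, Control, and Computing*, 2012.

[5] M. Filo and B. Bamieh, "An input-output approach to structured stochastic uncertainty in continuous time," arXiv:1806.09091, 2018.

[6] D. M. Wilkinson, "Moment instabilities in multidimensional systems with noise," arXiv:math-ph/0404035, 2004.

[7] N. Allegra, B. Bamieh, P. Mitra, and C. Sire, "Phase transitions in distributed control systems with multiplicative noise," arXiv:1610.00653, 2016.

[8] X. Peng and F. Liu, "Information-induced conservatism frontier of distributed stability certificates," arXiv:2610.29757, 2026.

[9] C. Godsil, "Average mixing of continuous quantum walks," *Journal of Combinatorial Theory, Series A*, vol. 120, 2013.

[10] A. Figà-Talamanca and C. Nebbia, *Harmonic Analysis and Representation Theory for Groups Acting on Homogeneous Trees*. Cambridge University Press, 1991.
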